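# Learning Global Probabilistic Explanations Faster, and Beyond Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A global probabilistic explanation of a classifier is a small set of features such that two random inputs agreeing on these features are likely to get the same label. For product distributions on $d$ features with at most $c$ values each, Koriche and Bounia find an explanation of size at most $k$ and error at most $\mathrm{opt}+\epsilon$ in time polynomial in $d$ and $(ck/\epsilon)^k$. We obtain error at most $(1+\epsilon)\,\mathrm{opt}+\tau$ in time $2^{O(k)}\epsilon^{-0.396k}\,\mathrm{poly}(d/\tau)$, for every product distribution, with no bound on the domains or on the number of labels. Reductions in both directions show that the best possible exponent is half that of clique detection, provided the latter is at least $2/3$. We also give fixed-parameter algorithms for two classes of dependent features: spectrally independent distributions, and Bayesian networks of bounded treewidth.

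## 1 Introduction

A user who cannot inspect a classifier may still ask which few features determine its decisions. Global probabilistic explanations make this question precise [BHK26, KB26]. Given a classifier $f$ on $d$ features and an input distribution $\mathcal D$, the *relevance* and the *error* of a set $K\subseteq[d]$ are

$$W(K)=\mathbb P_{x\sim\mathcal D,\ z\sim\mathcal D(\cdot\mid z_K=x_K)}\,[f(x)=f(z)],\qquad \mathsf{err}(K)=1-W(K).$$

For a size limit $k$, the goal is to approach $\mathrm{opt}=\min_{|K|\le k}\mathsf{err}(K)$ using only membership queries to $f$.

Koriche and Bounia [KB26, Theorem 2] proved that error $\mathrm{opt}+\epsilon$ is attainable in fixed-parameter time. They assume that $f$ is binary and that $\mathcal D$ is a product distribution with full support on alphabets of size at most $c$. Up to polynomial factors, their algorithm spends time $c^{3k}$ recovering Fourier coefficients and time $O(ck/\epsilon)^k$ searching over influential features. This excludes continuous features. It is also expensive when good explanations exist, since coming within a constant factor of a small optimum costs a factor $\mathrm{opt}^{-k}$. They leave dependent features, and Bayesian networks in particular, as an open problem.

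Our main result, Theorem 1, removes the dependence on $c$ and the factor $k^k$, lowers the exponent of $1/\epsilon$, and makes $\epsilon$ a *relative* error. The remaining additive error $\tau$ has only a polynomial cost, and the number of queries is polylogarithmic in $d$. Theorems 3 and 4 treat dependent features. The table omits polynomial factors.

| | Distribution | Error | Time |
|---|---|---|---|
| [KB26] | product, alphabets of size $\le c$ | $\mathrm{opt}+\epsilon$ | $c^{3k}+O(ck/\epsilon)^k$ |
| Theorem 1 | any product | $(1+\epsilon)\mathrm{opt}+\tau$ | $2^{O(k)}\epsilon^{-0.396k}$ |
| Theorem 3 | $\eta$-spectrally independent | $(1+\epsilon)\mathrm{opt}+\tau$ | $(64\eta k/\epsilon)^k$ |
| Theorem 4 | Bayesian network of treewidth $w$ | $\mathrm{opt}+\epsilon$ | $(2/\epsilon)^{c^{O(k+w)}}$ |

The constant $0.396$ can be replaced by any number above $\omega/6$, where $\omega$ is the matrix multiplication exponent. By Theorem 2, going below $\omega/6$ would beat the $n^{\omega k/3}$ bound of Nešetřil and Poljak for $k$-Clique [NP85]. This holds even for additive error on the uniform Boolean cube.

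## 2 Related Work

Bassan, Huang and Katz [BHK26] showed that relevance is monotone, and supermodular under product distributions. Besides [KB26], the closest result is due to Iyer, Tal and Whitmeyer [ITW21, Section 1.2 and Theorem 5.10]. On the uniform Boolean cube, they treat the equivalent problem of the $k$ coordinates carrying the most Fourier mass, with additive error $\epsilon$. Their stated bounds are $2^{\tilde O(\sqrt k\log(1/\epsilon))}$ queries and time $\exp(k\log(1/\epsilon))$. So the factor $k^k$ was already avoidable in that special case. There, Theorem 1 improves the exponent of the running time and the type of guarantee, while their query bound remains smaller for large $k$.

Our recovery step adapts the search of Goldreich–Levin and Kushilevitz–Mansour [GL89, KM93], and rests on Sobol's paired-sample estimator [Sob93]. Our selection step chooses $k$ vertices that contain all but nearly the minimum number of edges of a hypergraph. Gollapudi et al. [GKMV26] give bicriteria approximations for this objective. Sampling an edge that is not yet covered is a known way to get relative guarantees when edges must be hit [SF17]; see also [KSS26]. We combine it with the heavy–light method [AYZ97], a weighted form of crown decompositions [CFJ04], random separation [CCC06], and the splitting of a solution into equal parts [NP85].

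For dependent features, Heidari and Khardon [HK25] extend Fourier methods to Bayesian networks in order to learn DNF formulas. Selecting observations in graphical models has been studied for explicitly given objectives [KG09]. Mahalanabis and Štefankovič [MŠ12] use discretized messages for Gaussian models of bounded treewidth. Theorem 4 uses a similar discretization, together with influence pruning in the style of [GKK08] to handle a black-box target.

## 3 A Basis-Free Spectral Framework

Feature $i$ takes values in a standard Borel space $\Omega_i$, which may be finite or continuous. The classifier $f$ is a measurable map from $\Omega_1\times\dots\times\Omega_d$ to a finite label set. We assume $d\ge2$ and $1\le k\le d$. A query to $f$, a draw from a marginal, a biased coin flip and an arithmetic operation each take unit time.

### 3.1 The Spectral Distribution

Let $F(x)$ be the standard unit vector indexed by the label $f(x)$. For a vector-valued function $G$, write $\|G\|^2=\mathbb E|G(x)|^2$ and $G_K=\mathbb E[G\mid x_K]$.

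**Lemma 1.** For every $\mathcal D$, we have $W(K)=\|F_K\|^2$ and $\mathsf{err}(K)=\|F-F_K\|^2$. If $\mathcal D$ is a product distribution, there is a probability distribution $\mu$ on subsets of $[d]$ such that $W(K)=\sum_{S\subseteq K}\mu(S)$ for all $K$.

*Proof.* Given $x$, the probability that $f(z)=f(x)$ is the inner product of $F(x)$ and $F_K(x)$. The first two identities follow because $F_K$ is an orthogonal projection of $F$ and $\|F\|=1$. Under a product distribution, the Efron–Stein decomposition [ES81] gives mutually orthogonal functions $F^{=S}$ with $F_K=\sum_{S\subseteq K}F^{=S}$ for all $K$. Take $\mu(S)=\|F^{=S}\|^2$. ∎

This is the characterization of [KB26], with all Fourier coefficients of the same support merged. A set of $k$ features supports up to $c^k$ coefficients, but it has only $2^k$ subsets.

### 3.2 Recovering the Heavy Supports

Inclusion–exclusion expresses $\mu$ through values of $W$, each of which can be estimated from pairs of queries. We store the result as a hypergraph on $[d]$ in which edges may be repeated.

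**Lemma 2.** Let $\mathcal D$ be a product distribution and $\theta,\delta\in(0,1)$. With $N=O\big(k4^k\theta^{-3}\log d\,\log\frac d{\theta\delta}\big)$ queries and time $O(dN)$, one can compute a hypergraph $\mathcal H$ with at most $1/\theta$ edges, each of size at most $k$. With probability at least $1-\delta$, the multiplicities $n(S)$ of its edges satisfy

$$\mu(S)-3\theta\le\theta\, n(S)\le\mu(S)\qquad\text{for all } |S|\le k. \tag{1}$$

Proofs not given in the main text are in Appendix A.

## 4 A Hypergraph Explanation Algorithm

For a hypergraph, let $\mathrm{in}(K)$ be the number of edges contained in $K$, and let $\mathrm{out}(K)$ be the number of other edges.

Call $\kappa$ a *clique exponent* if, for some fixed $t\ge3$, a bounded-error algorithm detects $t$-cliques in $n$-vertex graphs in time $O(n^{\kappa t})$. Triangle detection by matrix multiplication shows that every $\kappa>\omega/3$ qualifies. Since $\omega<2.372$ [ADV+25], we may take $\kappa/2=0.396$. (The bound $\omega\le9/4$ announced in [OAI26] would allow any $\kappa/2>3/8$.) We fix a clique exponent $\kappa\ge2/3$ and its $t$. Implicit constants may depend on them.

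### 4.1 Subset Selection in Graphs

The hard case is that of a *graph*, meaning here that every edge has size one or two. Consider a graph with $m\ge1$ edges and no isolated vertex, a budget $r\ge1$, and an accuracy $\alpha\in(0,1)$. Set $\lambda=\alpha m/r$. For $u\ne v$, let $\rho(v,u)$ be the multiplicity of $\{u,v\}$ divided by $\lambda$, and let $\rho(v,v)=0$. Then $\sum_{v,u}\rho(v,u)\le2r/\alpha$.

A vertex $v$ is *heavy* if $\sum_u\rho(v,u)>\alpha^{-1/2}$, and *light* otherwise. There are at most $2r\alpha^{-1/2}$ heavy vertices. The *guide* $\Gamma$ is the random digraph that contains each arc $(v,u)$ independently with probability $\min\{1,\rho(v,u)\}$. It is *sparse* if it has at most $9r/\alpha$ arcs.

A *star* consists of a center and at least one leaf, each leaf being joined to the center by an arc of $\Gamma$ in either direction. A vertex set is *tame* if it is a disjoint union of heavy singletons and stars, and the centers of these stars meet at most $9r\alpha^{-1/2}$ arcs in total. Tame sets can be enumerated at a cost of about $\alpha^{-1/2}$ per vertex.

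**Lemma 3.** If $\Gamma$ is sparse, then in time $e^{29r}\alpha^{-a/2}\,\mathrm{poly}(m,r)$ one can list at most $e^{29r}\alpha^{-a/2}$ sets of size at most $a$ that include all tame sets of size at most $a$.

An optimal solution need not be tame. The next lemma splits it into a tame part $Q$, a part $P$ that can be guessed, and a part $I$ that can be chosen greedily once $P$ is known. The inequality $|P|\le|I|$ is what pays for the guess.

**Lemma 4.** Every vertex set $D$ with $|D|\le r$ has a partition $(P,I,Q)$ such that:

1. all vertices of $P$ are heavy, and $|P|\le|I|$;
2. $\mathrm{in}(D)\le\mathrm{in}(P\cup Q)+\sum_{v\in I}\big(\mathrm{in}(P\cup\{v\})-\mathrm{in}(P)\big)+\alpha m$;
3. with probability at least $\frac12(4e)^{-r}$, the guide is sparse and $Q$ is tame.

Cutting $Q$ into $t$ pieces turns the search for it into a clique problem.

**Lemma 5.** In time $2^{O(r)}\alpha^{-\kappa r/2}\,\mathrm{poly}(m)$, one can find a set $D$ of size at most $r$ which, with probability at least $1/2$, satisfies $\mathrm{in}(D)\ge\max_{|D'|\le r}\mathrm{in}(D')-\alpha m$.

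When $r=0$ or $m=0$, the empty set has this property.

### 4.2 Spectral Recovery, Edge Sampling, and Completion

Larger edges are handled by sampling. Suppose that a subset $B$ of an optimal solution is known. If many edges inside the solution have three or more vertices outside $B$, then a random edge reveals three new vertices with good probability. Otherwise only a graph problem remains.

> **Algorithm 1: Hypergraph Explainer**
>
> **Input:** query access to $f$, sample access to the marginals of $\mathcal D$, and $k,\epsilon,\tau,\delta$.
>
> 1. *Spectral recovery.* Compute $\mathcal H$ by Lemma 2, with $\theta=\tau/(3\cdot2^k)$ and confidence $\delta/2$. Set $\alpha=\epsilon/4$ and $\zeta=2\alpha^{-1/3}$.
> 2. For each $b=0,\dots,k$, repeat $\lceil2(k+1)\zeta^b\ln(2/\delta)\rceil$ times:
>    - *Edge sampling.* Start from $B=\emptyset$. While $|B|<b$ and $\mathrm{out}(B)>0$, add to $B$ the vertices of a uniformly random edge not contained in $B$.
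>    - *Completion.* If $|B|=b$, form the graph whose edges are the sets $S\setminus B$ of size one or two, for $S\in\mathcal H$. Obtain $D$ from Lemma 5 with $r=k-b$, and record $B\cup D$.
> 3. Return a recorded set that minimizes $\mathrm{out}$ in $\mathcal H$.

**Lemma 6.** If $\mathcal H$ has $m$ edges, Steps 2 and 3 take time $2^{O(k)}\epsilon^{-\kappa k/2}\,\mathrm{poly}(m)\ln(2/\delta)$. With probability at least $1-\delta/2$, they return $K$ with $\mathrm{out}(K)\le(1+\epsilon)\min_{|K'|\le k}\mathrm{out}(K')$.

**Theorem 1.** Let $\mathcal D$ be any product distribution, let $f$ be any classifier, and let $\epsilon,\tau,\delta\in(0,1)$. Algorithm 1 returns a set $K$ of size at most $k$ which, with probability at least $1-\delta$, satisfies

$$\mathsf{err}(K)\le(1+\epsilon)\,\mathrm{opt}+\tau .$$

It makes $N=2^{O(k)}\tau^{-3}\log d\,\log\frac d{\tau\delta}$ queries and runs in time

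$$O(dN)+2^{O(k)}\,\epsilon^{-\kappa k/2}\,\mathrm{poly}(1/\tau)\,\ln(2/\delta).$$

In particular, error $\mathrm{opt}+\epsilon$ is attainable in time $2^{O(k)}\epsilon^{-0.396k-O(1)}\,d\log^2 d\,\ln(2/\delta)$.

*Proof.* With probability at least $1-\delta$, both (1) and the conclusion of Lemma 6 hold. Let $K^*$ be an optimal explanation. It has at most $2^k$ subsets, so Lemma 1 and (1) give

$$W(K)\ge\theta\,\mathrm{in}(K),\qquad\theta\,\mathrm{in}(K^*)\ge1-\mathrm{opt}-\tau,\qquad\theta\,\mathrm{out}(K^*)\le\mathrm{opt}.$$

Lemma 6 gives $\mathrm{in}(K)\ge\mathrm{in}(K^*)-\epsilon\,\mathrm{out}(K^*)$. Hence $W(K)\ge1-\mathrm{opt}-\tau-\epsilon\,\mathrm{opt}$. The costs follow from Lemmas 2 and 6, since $m\le3\cdot2^k/\tau$. For the last claim, use $\epsilon/2$ for both accuracy parameters and recall that $\mathrm{opt}\le1$. ∎

### 4.3 Tightness of the Exponent

Call $\gamma$ an *explanation exponent* if some algorithm attains error $\mathrm{opt}+\epsilon$ with probability $2/3$, for all binary classifiers under the uniform distribution on $\{-1,1\}^d$, in time $g(k)\,\epsilon^{-\gamma k}(d/\epsilon)^{O(1)}$ for some function $g$. This is the most restricted case of the problem.

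**Theorem 2.** If $\gamma$ is an explanation exponent, then there is a constant $C$ such that, for every fixed $k\ge3$, a bounded-error algorithm solves $k$-Clique in time $O(n^{2\gamma k+C})$.

**Corollary 1.** The infima $\gamma^*$ and $\kappa^*$ of the explanation and clique exponents satisfy
$$\kappa^*/2\ \le\ \gamma^*\ \le\ \max\{\kappa^*/2,\ 1/3\}.$$

*Proof.* Let $k\to\infty$ in Theorem 2 for the first inequality, and use Theorem 1 for the second. ∎

Thus $\gamma^*=\omega/6$ if the Nešetřil–Poljak exponent $\omega/3$ is optimal.

## 5 Explanations for Dependent Features

Without independence, the distribution $\mu$ need not exist. A feature that $f$ never reads can also belong to the best explanation, because it carries information about other features.

### 5.1 Spectrally Independent Distributions

For $1\le\eta\le d$, we call $\mathcal D$ *$\eta$-spectrally independent* if

$$\Big\|\sum_{i\notin B}g_i\Big\|^2\le\eta\sum_{i\notin B}\|g_i\|^2 \tag{2}$$

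whenever $B\subseteq[d]$ and each $g_i$ is a square-integrable function of $x_{B\cup\{i\}}$ with $\mathbb E[g_i\mid x_B]=0$. This is the notion of Anari, Liu and Oveis Gharan [ALO20], with the parameter shifted so that product distributions have $\eta=1$. For example, a spin system whose Dobrushin matrix has spectral radius at most $1-s$ satisfies (2) with constant $1+2/s$ [BCC+21, Theorem 1.13].

**Theorem 3.** Let $\mathcal D$ be $\eta$-spectrally independent, with $\eta$ given, and suppose that it can be sampled in polynomial time conditionally on any set of features. For every classifier and all $\epsilon,\tau,\delta\in(0,1)$, one can find with probability at least $1-\delta$ a set of size at most $k$ and error at most $(1+\epsilon)\,\mathrm{opt}+\tau$, in time
$$(64\eta k/\epsilon)^k\,\mathrm{poly}\big(d,1/\epsilon,1/\tau,\ln(2/\delta)\big).$$

The algorithm draws a sparse random set of features and keeps those whose removal noticeably increases the error. By (2), the random features contribute little. So a good explanation that happens to lie in the set stands out.

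### 5.2 Bayesian Networks

Bayesian networks as simple as stars and chains can have unbounded $\eta$. The next theorem makes no assumption on the strength of the dependencies or on the positivity of the probability tables.

**Theorem 4.** Let $\mathcal D$ be given by a Bayesian network on the $d$ features, with alphabets of size at most $c\ge2$, together with a tree decomposition of its moral graph of width $w$. For every classifier and all $\epsilon,\delta\in(0,1)$, one can find with probability at least $1-\delta$ a set of size at most $k$ and error at most $\mathrm{opt}+\epsilon$, in time
$$(2/\epsilon)^{c^{O(k+w)}}\,\mathrm{poly}(d)\,\ln(2/\delta).$$
The degree of the polynomial is an absolute constant.

The proof generates $x$ from independent seeds, so that each feature depends on $O(\log d)$ of them. Pruning the seeds isolates a small part of the network. The other features then matter only through their joint law with that part.

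## 6 Limitations and Perspectives

These results are worst-case guarantees, and we report no experiments. The constant in $2^{O(k)}$ is large. Theorem 1 uses exponentially many queries in $k$, and we do not know whether its running time can be combined with a subexponential query bound like that of [ITW21].

For dependent features, we do not know whether the factor $k^k$ in Theorem 3 or the double exponential in Theorem 4 is necessary. Theorem 4 answers the question of [KB26] for networks of bounded treewidth. General probabilistic circuits, which they also mention, are not covered.

## A Technical Appendix: Proofs

### A.1 Spectral Recovery

**Proof of Lemma 2.** Set $\max\emptyset=0$, $\min\emptyset=d+1$ and $[0]=\emptyset$. For $U\subseteq[d]$ and $0\le q<\min U$, Lemma 1 and inclusion–exclusion give

$$M(U,q):=\mu\{S:U\subseteq S\subseteq U\cup[q]\}=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,W(U'\cup[q]).$$

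Put $M(U,-1)=0$. For an interval $J=\{p,\dots,q\}$ with $0\le p\le q<\min U$, the *cell* $(U,J)$ is the family $\{S\supseteq U:\max(S\setminus U)\in J\}$. Its mass is $M(U,q)-M(U,p-1)$.

If $|U|\le k$, this mass is a signed sum of at most $2^{k+1}$ values of $W$. Choosing one term at random and querying one pair $(x,z)$ gives an unbiased estimator bounded by $2^{k+1}$ in absolute value. By Hoeffding's inequality, $O(4^k\theta^{-2}\log(2/\delta_0))$ queries estimate the mass within $\theta$, with probability at least $1-\delta_0$.

Arrange the cells in a tree with root $(\emptyset,\{0,\dots,d\})$.

- If $|J|\ge2$, the two children of $(U,J)$ are obtained by halving $J$.
- If $J=\{j\}$ with $j\ge1$ and $|U|<k$, the only child is $(U\cup\{j\},\{0,\dots,j-1\})$, which is the same family of sets.
- All other cells are leaves.

The depth is $O(k\log d)$, and cells of equal depth are disjoint. Every $S$ with $|S|\le k$ appears as the leaf $(S,\{0\})=\{S\}$.

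Explore the tree by levels. Retain a cell, and examine its children, if its estimated mass is at least $2\theta$. For a retained leaf $(S,\{0\})$ with estimate $\hat\mu$, set $n(S)=\lfloor\hat\mu/\theta\rfloor-1$. Set all other multiplicities to zero. Return the empty hypergraph if more than $1/\theta$ cells are retained at one level or more than $1/\theta$ edges are produced.

Only $O(k\theta^{-1}\log d)$ estimates are made. Choosing $\delta_0$ by a union bound, all are accurate with probability at least $1-\delta$, at the stated cost. In that case every retained cell has mass at least $\theta$, and each retained leaf $\{S\}$ satisfies (1), so neither limit is exceeded. If $\mu(S)\ge3\theta$, all cells on the path to $\{S\}$ are retained. Hence (1) also holds for the sets that are not retained. ∎

### A.2 Subset Selection

**Proof of Lemma 3.** Consider a tame set with $h$ singletons, $s$ stars, and $l$ leaves beyond the first leaf of each star. It arises from the following enumeration. Choose $h$ heavy vertices. Choose $s$ arcs, each with one endpoint marked as a center. If the centers meet at most $9r\alpha^{-1/2}$ arcs, choose $l$ of their neighbors, and output all the chosen vertices. The number of choices is at most

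$$\sum_{h+2s+l\le a}\frac{(2r\alpha^{-1/2})^h}{h!}\cdot\frac{(18r/\alpha)^s}{s!}\cdot\frac{(9r\alpha^{-1/2})^l}{l!}\le e^{29r}\alpha^{-a/2}.\qquad∎$$

**Proof of Lemma 4.** *The partition.* Let $I$ range over sets of light vertices of $D$, and $P$ over sets of heavy vertices of $D$. Let $\mathrm{lost}(I,P)$ count the edges of size two that lie in $D\setminus P$ and meet $I$. Choose $(I,P)$ to maximize

$$|I|-|P|-\mathrm{lost}(I,P)/\lambda ,$$

and put $Q=D\setminus(I\cup P)$. The pair $(\emptyset,\emptyset)$ has value zero. Hence $|P|\le|I|$ and $\mathrm{lost}(I,P)\le\lambda r=\alpha m$. Every edge in $D$ that is not lost lies in $P\cup Q$, or in $P\cup\{v\}$ for some $v\in I$. This proves properties 1 and 2.

*A fractional assignment.* Let $L$ and $H$ be the light and heavy vertices of $Q$, and take $X\subseteq L$ and $Y\subseteq H$. An edge counted by $\mathrm{lost}(I\cup X,P\cup Y)$ but not by $\mathrm{lost}(I,P)$ lies in $Q\setminus Y$ and meets $X$. The maximality of $(I,P)$ therefore implies

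$$\sum_{v\in X}\ \sum_{u\in Q\setminus Y}\rho(v,u)\ge|X|-|Y|. \tag{3}$$

Build a flow network as follows. The source has an arc of capacity $1$ to each $v\in L$. Each $v\in L$ has an arc of capacity $\rho(v,u)$ to a copy of each $u\in Q$. The copy of $u$ has an arc to the sink, of capacity $1$ if $u\in H$ and of infinite capacity if $u\in L$.

The source side of a finite cut contains a set $X\subseteq L$ and the copies of a set $Y\subseteq H$. Its capacity is $|L|-|X|+|Y|$ plus the left side of (3), which is at least $|L|$. By the max-flow min-cut theorem, there are numbers $y_{vu}$, for $v\in L$ and $u\in Q$, such that

$$0\le y_{vu}\le\min\{1,\rho(v,u)\},\qquad\sum_{u\in Q}y_{vu}=1\quad(v\in L),\qquad\sum_{v\in L}y_{vu}\le1\quad(u\in H).$$

*Rounding.* Call a map $\pi:L\to Q$ *good* if no heavy vertex has two preimages. We claim that

$$\sum_{\pi\text{ good}}\ \prod_{v\in L}y_{v\pi(v)}\ge e^{-r}. \tag{4}$$

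This is clear if $L$ is empty. Otherwise form a matrix with rows indexed by $L$. It has one column $(y_{vu})_v$ for each $u\in H$. It also has one column for each $v\in L$, equal to $\sum_{u\in L}y_{vu}$ in row $v$ and zero elsewhere. Row sums are $1$ and column sums are at most $1$, so appending $|H|$ equal rows makes the matrix doubly stochastic.

The permanent of an $n\times n$ doubly stochastic matrix is at least $n!/n^n\ge e^{-n}$ [Ego81, Fal81]. It is also the probability that independent column choices, one drawn from each row, are all distinct. The left side of (4) is the probability that the choices of the rows in $L$ are distinct. Since $n=|Q|\le r$, the claim follows.

*The guide contains a good map.* Write $\Gamma=\Gamma'\cup\Gamma''$, where all arcs of the two digraphs are drawn independently. The digraph $\Gamma'$ contains $(v,u)\in L\times Q$ with probability $y_{vu}/2$ and has no other arcs. The probabilities in $\Gamma''$ are chosen to give the union the right law, so they are at most $\rho(v,u)$.

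Since $\prod_u(1-y_{vu}/2)\ge1/2$, the probability that $\Gamma'$ consists exactly of the arcs $(v,\pi(v))$ is at least $\prod_v(y_{v\pi(v)}/4)$. By (4), this happens for some good $\pi$ with probability at least $(4e)^{-r}$.

In expectation, $\Gamma''$ has at most $2r/\alpha$ arcs, of which at most $2r\alpha^{-1/2}$ meet $L$. By Markov's inequality, with probability at least $1/2$ neither count exceeds four times its bound. When both this event and the previous one occur, $\Gamma'$ adds at most $r$ arcs. Then $\Gamma$ is sparse and at most $9r\alpha^{-1/2}$ arcs meet $L$.

*Stars.* Consider the simple graph on $Q$ with edges $\{v,\pi(v)\}$, noting that $\pi(v)\ne v$. Light vertices have degree at least one, heavy vertices have degree at most one, and every edge has a light endpoint. As long as some edge has two endpoints of degree at least two, delete it. This creates no isolated vertex, and it leaves a disjoint union of stars and heavy singletons. Each star can be centered at a light vertex, so $Q$ is tame. ∎

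**Proof of Lemma 5.** Edge counts are integers, so we may assume $\alpha\ge1/(2m)$. Fixed powers of $1/\alpha$ are then polynomial in $m$.

*One round.* Draw $\Gamma$, and skip the round if it is not sparse. Color each vertex red or blue uniformly at random. For every set $P$ of heavy vertices and every integer $q\ge0$ with $2|P|+q\le r$, do the following.

1. Apply Lemma 3 with $a=\lceil q/t\rceil+2$. Let $\mathcal F$ consist of all subsets of the listed sets that are entirely blue and disjoint from $P$.
2. Fix nonnegative integers $q_1,\dots,q_t\le\lceil q/t\rceil$ with sum $q$. Among pairwise disjoint $A_1,\dots,A_t\in\mathcal F$ with $|A_j|=q_j$, if there are any, maximize $\mathrm{in}(P\cup A_1\cup\dots\cup A_t)$.
3. To this union, add the $r-|P|-q$ red vertices $v\notin P$ with the largest values of $\mathrm{in}(P\cup\{v\})-\mathrm{in}(P)$, or all of them if there are fewer.

The algorithm returns the best set seen in $2^{O(r)}$ rounds, or the empty set if there is none.

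*Correctness.* Let $D^*$ be optimal, with partition $(P,I,Q)$ from Lemma 4. With probability at least $\frac12(8e)^{-r}$, the guide is sparse, $Q$ is tame and blue, and $I$ is red. The pair $(P,|Q|)$ is examined because $|P|\le|I|$.

List the vertices of $Q$ one star or singleton after another, and cut the list into segments of lengths $q_1,\dots,q_t$. A segment meets at most two stars partially. Each partial star becomes a star after adding at most one vertex, namely its center or a leaf. So each segment lies in a tame set of size at most $a$, and belongs to $\mathcal F$.

Step 2 therefore reaches at least $\mathrm{in}(P\cup Q)$. The vertices of Step 3 are disjoint from those of Step 2, and they add at least $\sum_{v\in I}(\mathrm{in}(P\cup\{v\})-\mathrm{in}(P))$ further edges. By property 2, the result contains at least $\mathrm{in}(D^*)-\alpha m$ edges.

*Running time.* The objective of Step 2 is the sum of $\mathrm{in}(P)$, of the $t$ terms $\mathrm{in}(P\cup A_j)-\mathrm{in}(P)$, and of the $\binom t2$ numbers of edges between $A_i$ and $A_j$. Enumerate the $(m+1)^{O(t^2)}$ possible values of these terms.

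For each choice, build a $t$-partite graph. Part $j$ consists of the sets in $\mathcal F$ of size $q_j$ with the prescribed value. Two sets in different parts are adjacent if they are disjoint and have the prescribed number of edges between them. The $t$-cliques are exactly the feasible tuples with these values. One can be found with $O(t\log|\mathcal F|)$ detection calls by halving the parts, and repetition makes detection errors negligible.

Since $|\mathcal F|\le2^{O(r)}\alpha^{-q/(2t)-3/2}$, Steps 1 to 3 take time $2^{O(r)}\alpha^{-\kappa q/2}\,\mathrm{poly}(m)$. There are at most $(2r\alpha^{-1/2})^p/p!\le e^{2r}\alpha^{-p/2}$ sets $P$ of size $p$. The total exponent of $1/\alpha$ is at most $p/2+\kappa(r-2p)/2\le\kappa r/2$, because $\kappa\ge1/2$. ∎

**Proof of Lemma 6.** Let $K^*$ minimize $\mathrm{out}$ among sets of size at most $k$. Call a set $B\subseteq K^*$ *ready* if

- $\mathrm{out}(B)\le2\,\mathrm{out}(K^*)$, and
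- at most $\alpha\,\mathrm{out}(B)$ edges $S\subseteq K^*$ have $|S\setminus B|\ge3$.

Run the edge sampling process, with no size limit, until $B$ is ready or is no longer contained in $K^*$. This takes at most $k$ steps, since $B$ grows at each step and $K^*$ is ready.

Suppose that $B\subseteq K^*$ is not ready, so that $\mathrm{out}(B)>0$. If the first condition fails, the next edge lies in $K^*$ with probability more than $1/2$. If the second fails, then with probability more than $\alpha$ the next edge lies in $K^*$ and adds at least three vertices. Since $\zeta/2\ge1$ and $\alpha\zeta^3\ge1$, the expectation of $\zeta^{|B|}\,\mathbb I[B\subseteq K^*]$ never decreases. It starts at $1$. Hence, for some $b$, the process stops at a ready set of size $b$ with probability at least $\zeta^{-b}/(k+1)$.

For this $b$, with probability at least $1-\delta/2$, some repetition reaches a ready set $B$ and its call to Lemma 5 succeeds. The graph in that call has at most $\mathrm{out}(B)$ edges. At least $\mathrm{out}(B)-\mathrm{out}(K^*)-\alpha\,\mathrm{out}(B)$ of them lie in $K^*\setminus B$. Therefore

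$$\mathrm{out}(B\cup D)\le\mathrm{out}(K^*)+2\alpha\,\mathrm{out}(B)\le(1+\epsilon)\,\mathrm{out}(K^*).$$

The repetitions for a given $b$ take time $2^{O(k)}\alpha^{-b/3-\kappa(k-b)/2}\,\mathrm{poly}(m)\ln(2/\delta)$. The exponent of $1/\alpha$ is at most $\kappa k/2$, because $\kappa\ge2/3$. ∎

### A.3 Tightness of the Exponent

**Proof of Theorem 2.** Given a simple graph $([n],E)$ with $n$ large, let $h(x)=\sum_{\{u,v\}\in E}x_ux_v$ on $\{-1,1\}^n$. Then $\|h\|\le n$, and $\|h_K\|^2$ is the number of edges inside $K$.

Let $p=\lceil5\log_2n\rceil$, and let $T$ be the power of two with $2pn\le T<4pn$. Let $\bar h$ be $h$ clipped to $[-T,T]$. Polynomials of degree two satisfy the hypercontractive inequality $\|h\|_p\le(p-1)\|h\|_2$ [OD14, Theorem 9.21]. Thus, for large $n$,

$$\|h-\bar h\|^2\le\mathbb E\big[h^2\,\mathbb I[|h|>T]\big]\le T^{2-p}\,\mathbb E|h|^p\le T^22^{-p}\le(12n)^{-2}.$$

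Conditional expectation is a contraction, so $\big|\|\bar h_K\|^2-\|h_K\|^2\big|\le(2n+1)/(12n)\le1/4$ for all $K$.

Add $\log_2(2T)$ groups of $k+1$ new features. The parities of the groups encode a uniform integer $\xi\in\{-T+1,\dots,T\}$. Define $f=1$ if $h(x)\ge\xi$, and $f=-1$ otherwise. Averaging over $\xi$ gives $\bar h(x)/T$.

A set $K$ of at most $k$ features misses a feature of each group. So $\xi$ is independent of the original features and the features in $K$ taken together. It follows that $f_K=\bar h_{K\cap[n]}/T$, and

$$\mathsf{err}(K)=\tfrac12\big(1-\|f_K\|^2\big)=\tfrac12\big(1-\|\bar h_{K\cap[n]}\|^2/T^2\big).$$

The error of a $k$-clique is therefore smaller, by at least $1/(4T^2)$, than that of any set of size at most $k$ that is not a $k$-clique. Run the explainer with $\epsilon=1/(5T^2)$ and check whether its output is a $k$-clique. Here $1/\epsilon=O(n^2\log^2n)$, $d=n+O(k\log n)$, and each query takes time $O(n^2)$. For fixed $k$ the total time is $O(n^{2\gamma k+C})$, with $C$ independent of $k$. ∎

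### A.4 Spectrally Independent Distributions

**Proof of Theorem 3.** *Random features contribute little.* This step is a form of approximate conservation of variance [CE22]. Fix $B$, and put $g_i=F_{B\cup\{i\}}-F_B$. Then $\|g_i\|^2=\mathsf{err}(B)-\mathsf{err}(B\cup\{i\})$. By Cauchy–Schwarz and (2), applied to each label coordinate,

$$\sum_i\|g_i\|^2=\Big\langle F-F_B,\sum_ig_i\Big\rangle\le\Big(\mathsf{err}(B)\cdot\eta\sum_i\|g_i\|^2\Big)^{1/2}.$$

So $\sum_i\|g_i\|^2\le\eta\,\mathsf{err}(B)$ for every $B$.

Let $R$ contain each feature independently with probability $p$, and let $\varphi(p)=\mathbb E\,\mathsf{err}(B\cup R)$. Differentiating gives

$$-\varphi'(p)=\frac1{1-p}\,\mathbb E\sum_i\big(\mathsf{err}(B\cup R)-\mathsf{err}(B\cup R\cup\{i\})\big)\le\frac{\eta\,\varphi(p)}{1-p}.$$

Hence

$$\mathbb E\,\mathsf{err}(B\cup R)\ge(1-p)^\eta\,\mathsf{err}(B)\ge(1-\eta p)\,\mathsf{err}(B). \tag{5}$$

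*A target in which every feature matters.* Put $\psi=\mathsf{err}+\tau/2$, $\beta=\epsilon/(2k)$ and $p=\beta/(16\eta)$. Start from an optimal explanation. As long as removing some feature multiplies $\psi$ by at most $1+\beta$, remove it. Since $(1+\beta)^k\le1+\epsilon$, the resulting set $K$ satisfies

$$\mathsf{err}(K)\le(1+\epsilon)\,\mathrm{opt}+\tau/2,\qquad\psi(K\setminus\{i\})>(1+\beta)\,\psi(K)\quad(i\in K).$$

*Isolation.* For $B=K$ and for each $B=K\setminus\{i\}$, consider the event

$$\psi\big(B\cup(R\setminus K)\big)\ge(1-\beta/8)\,\psi(B).$$

By monotonicity, (5) and Markov's inequality, each event has probability at least $1/2$. All are decreasing in $R\setminus K$, and decreasing events are positively correlated under a product measure [Har60]. They are also independent of $R\cap K$. So they all hold, together with $K\subseteq R$, with probability at least $2^{-k-1}p^k=\frac12(\epsilon/(64\eta k))^k$.

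In that case, for $j\in R\setminus K$ and $i\in K$,

$$\psi(R\setminus\{j\})\le\psi(K)\le\frac{\psi(R)}{1-\beta/8}\le(1+\beta/4)\,\psi(R),$$

$$\psi(R\setminus\{i\})\ge(1-\beta/8)(1+\beta)\,\psi(K)\ge(1+3\beta/4)\,\psi(R).$$

As $\psi(R)\ge\tau/2$, any estimates $\hat\psi$ accurate within $\beta\tau/40$ give

$$K=\{i\in R:\hat\psi(R\setminus\{i\})>(1+\beta/2)\,\hat\psi(R)\}.$$

*The algorithm.* Compute the set on the right for $\lceil2(64\eta k/\epsilon)^k\ln(2/\delta)\rceil$ independent draws of $R$. Among these sets and $\emptyset$, keep those of size at most $k$. Estimate their errors within $\tau/4$ and return the best. By Hoeffding's inequality, polynomially many sampled pairs per estimate make all estimates accurate with probability at least $1-\delta/2$. With probability at least $1-\delta$, the set $K$ is then among the candidates, and the output has error at most $\mathsf{err}(K)+\tau/2$. ∎

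### A.5 Bayesian Networks

**Proof of Theorem 4.** We use two standard facts.

- A tree decomposition of width $w$ can be converted in polynomial time into a rooted binary one of width at most $3w+2$ and depth $O(\log d)$ [BH98].
- The junction tree algorithm [LS88] computes the probability of any partial assignment, and hence samples conditionally on it, in time $c^{O(w)}\mathrm{poly}(d)$.

Work with the converted decomposition. Let $h\ge2$, with $h=O(\log d)$, bound its number of levels. Set $\ell=kh$ and $\beta=\epsilon/8$. Each node counts as its own ancestor.

A feature is *owned* by the highest node whose bag contains it. For a node $v$, let $V_v$ be the set of features owned in its subtree. Let $\partial v$ be the set of features in its bag that it does not own. The set $\partial v$ separates $V_v$ from the other features in the moral graph. Thus

$$x_{V_v}\ \text{ is independent of }\ x_{[d]\setminus V_v}\ \text{ given }\ x_{\partial v}. \tag{6}$$

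For $|K|\le k$, let $A(K)$ be the set of ancestors of the nodes that own a feature of $K$. It has at most $\ell$ elements.

*Step 1: pruning independent seeds.* By (6), we can generate $x$ from the root down. Node $v$ draws its own features given $x_{\partial v}$, using an independent seed $u_v$. Then $x_K$ is a function of $u_{A(K)}$.

The map $u\mapsto f(x(u))$ is a classifier on a product space. Let $\tilde W$ and $\tilde\mu$ be its relevance and spectral distribution. Define

$$\iota_v=\sum_{S\ni v}\tilde\mu(S)(1-1/\ell)^{|S|-1}=\mathbb E\big[\tilde W(R\cup\{v\})-\tilde W(R\setminus\{v\})\big],$$

where $R$ contains each node independently with probability $1-1/\ell$. We have $\sum_v\iota_v\le\ell$, because $s(1-1/\ell)^{s-1}\le\ell$ for all integers $s\ge1$. We also have $\tilde\mu\{S\ni v:|S|\le\ell\}\le e\,\iota_v$.

By sampling, find with probability at least $1-\delta/2$ a set of nodes that includes every $v$ with $\iota_v\ge\beta^2/(e\ell)$, and no $v$ with $\iota_v$ below half this value. Let $C$ consist of the root and all ancestors of these nodes. Then $|C|=O(h\ell^2/\beta^2)$, and we abort if this bound is exceeded.

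Let $G=\mathbb E[F\mid u_C]$. The features not owned in $C$ are functions of those owned in $C$ and of the seeds outside $C$. So $G$ is a function of the features owned in $C$. It is used only in the analysis. For $|K|\le k$,

$$\|F_K-G_K\|^2\le\big\|\mathbb E[F-G\mid u_{A(K)}]\big\|^2=\tilde\mu\{S\subseteq A(K):S\not\subseteq C\}\le\sum_{v\in A(K)\setminus C}e\,\iota_v\le\beta^2.$$

Both $F_K$ and $G_K$ have norm at most one, so

$$\big|W(K)-\|G_K\|^2\big|\le2\beta. \tag{7}$$

*Step 2: interchangeable sets.* Put $\Lambda=c^{k+3w+3}$, and regard all alphabets as subsets of $\{0,\dots,c-1\}$. Let $v\notin C$, and let $D\subseteq V_v$ have at most $k$ elements, listed in increasing order. The law of $(x_{\partial v},x_D)$ is a table with at most $\Lambda$ entries. The *type* of $D$ at $v$ consists of $|D|$ and this table, with entries rounded down to multiples of $\beta/(\ell\Lambda)$. There are at most $(k+1)(1+\ell\Lambda/\beta)^\Lambda$ types at $v$.

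Suppose that $K\cap V_v=D$, and obtain $K'$ by replacing $D$ with a set $D'\subseteq V_v$ of the same type. The two tables are within $\beta/\ell$ in total variation. The subtree of $v$ avoids $C$, so $G$ depends only on features outside $V_v$. By (6), the laws of $(G,x_{K\setminus D},x_D)$ and $(G,x_{K\setminus D},x_{D'})$ are also within $\beta/\ell$. Now

$$\|G_K\|^2=\max_g\ \mathbb E\big[2\langle G,g(x_K)\rangle-|g(x_K)|^2\big],$$

where $g$ ranges over functions whose values are probability vectors on the labels. The integrand lies in $[-1,1]$. Hence

$$\|G_{K'}\|^2\ge\|G_K\|^2-2\beta/\ell. \tag{8}$$

*Step 3: representatives.* Process the nodes $v\notin C$ from the leaves up. Form all sets of size at most $k$ that are the union of some features owned by $v$ and one member of $\mathcal R_{v'}$ for each child $v'$. Let $\mathcal R_v$ keep one set of each type that occurs. Let $Z$ consist of the features owned in $C$, together with all features that appear in $\mathcal R_v$ for a node $v\notin C$ whose parent is in $C$.

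We show that $Z$ contains a good explanation. Start from an optimal set $K^*$ and visit the nodes $v\notin C$ in the same order. At $v$, replace the current intersection with $V_v$ by the member of $\mathcal R_v$ of the same type. This member exists because the children of $v$ have already been treated.

Replacements preserve sizes. So when $v$ is visited, this intersection has size $|K^*\cap V_v|$, and nothing changes unless $v\in A(K^*)$. By (8), the total loss is at most $2\beta$. By (7), the final set $K\subseteq Z$ satisfies $W(K)\ge W(K^*)-6\beta$.

*Step 4: search.* Estimate within $\beta$ the relevance of every subset of $Z$ of size at most $k$, with total failure probability $\delta/2$, and return the best. Its error is at most $\mathrm{opt}+8\beta=\mathrm{opt}+\epsilon$.

Each $\mathcal R_v$, and also $Z$, has size $(\Lambda\log d/\epsilon)^{O(\Lambda)}$. The total time is therefore $(\Lambda\log d/\epsilon)^{O(k\Lambda)}\,\mathrm{poly}(d)\ln(2/\delta)$. The inequality $(\ln d)^a\le a!\,d$, with $a=O(k\Lambda)$, gives the stated bound. ∎
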